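\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\def\R{\mathbb{R}}
\def\calL{\mathcal{L}}
\def\PD{\langle D\rangle}
\def\eps{\epsilon}

\begin{document}

\title{Condition-free oracle complexity of linear matrix inequalities and extended linear programs, and a $\log\log$ law for semialgebraic semi-infinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle-based algorithms for convex feasibility make a number of calls that grows with the logarithm of a condition measure. We determine how much of this dependence is necessary when the oracle returns the exact value of a convex function $f$, such as the largest constraint violation, and $f$ has a semialgebraic description of size $N$ with unknown real coefficients. If $f$ is polyhedral or is the largest eigenvalue of an affine symmetric matrix function, and $N$ is known, then $N^{O(1)}$ calls decide feasibility and find an exact minimizer over any given compact convex set. No condition measure, bit length or interior point is involved, and the number of pieces or the order of the matrix may be exponential in $N$. For every $1$-Lipschitz convex $f$ of size $N$, we find an $\eps$-minimizer over a unit cube with $N^{O(1)}\log\log\eps^{-1}$ calls. A linear semi-infinite system in three variables shows that the factor $\log\log\eps^{-1}$ is necessary. We count oracle calls only and claim no polynomial bound on the computation between them.
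\end{abstract}

\section{Introduction}\label{sec:intro}

Let $T$ be an index set, finite or not, and let $a_t\in\R^m$ $(t\in T)$ be nonzero. Building on work of Chubanov, Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya \cite{MKLOT} studied the problem
\[
\PD\quad \mbox{find } y \mbox{ s.t. } a_t^Ty>0\ (t\in T)
\]
in the real number model. After $O(m^3\log\eps^{-1})$ calls of an oracle that reports a violated constraint, their algorithm solves $\PD$, refutes it, or stops with the statement $d^*\le\eps$, where
\[
d^*=\sup\{\,|\det(y_1,\ldots,y_m)| \mid \|y_i\|\le1,\ a_t^Ty_i\ge0 \mbox{ for all } i,t\,\}.
\]
The number of calls needed to settle an instance is thus not bounded in terms of its dimensions, and an instance without interior may never be settled. For arbitrary convex sets, a logarithmic dependence on $\eps$ cannot be avoided \cite{NY}. However, the intended applications, semidefinite programming (SDP) and second-order cone programming (SOCP), are described by few real numbers. We ask how many calls such problems need.

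We work with a convex function $f:\R^m\to\R$ and the following oracle.
\medskip

\noindent\textbf{Oracle}$(y)$\\
\begin{tabular}{ll}
\textbf{Input:} & a vector $y\in\R^m$\\
\textbf{Output:} & the real number $f(y)$.
\end{tabular}
\medskip

\noindent For $\PD$, the function is the largest violation
\begin{equation}\label{eq:viol}
f(y)=\sup_{t\in T}\,\bigl(-a_t^Ty/\|a_t\|\bigr).
\end{equation}
For a linear matrix inequality (LMI) $A(y)\succ O$, we take $f(y)=-\lambda_{\min}(A(y))$. An \emph{algorithm} is a rule that determines the next query, or the output, from the earlier answers. Its cost is the number of calls. All our algorithms are deterministic.

\begin{definition}\label{def:size}
Let $N\ge\max(m,2)$. A function $f:\R^m\to\R$ has \emph{size at most $N$} if there are real polynomials $G_1,\ldots,G_N$ of degree at most two such that
\[
f(y)=\sup\{\,z \mid G_i(y,z,u)\ge0\ (i=1,\ldots,N)\mbox{ for some }u\in\R^N\,\}.
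\]
\end{definition}

The polynomials are hidden from the algorithm, and their coefficients are arbitrary. The largest eigenvalue of an $n\times n$ affine symmetric matrix function has size $O(m+n^2)$. The optimal value of a linear program, as a function of the right-hand side, has size linear in the dimensions of the program. We prove the following.

\begin{enumerate}[$(i)$]
\item Suppose that $N$ is known and that $f$ is polyhedral, a largest eigenvalue function, or more generally a \emph{root function} (Definition \ref{def:root}). Then $N^{O(1)}$ calls solve or refute $f(y)<0$ or $f(y)\le0$, and find an exact minimizer over a given compact convex set (Theorem \ref{th:exact}). Weakly feasible and weakly infeasible LMIs are included.
\item Every $1$-Lipschitz convex function of size at most $N$ can be minimized over a unit cube to accuracy $\eps$ with $N^{O(1)}\log\log\eps^{-1}$ calls, without knowledge of $N$ (Theorem \ref{th:approx}). If \eqref{eq:viol} has size at most $N$, this many calls solve $\PD$ or show that $d^*\le\eps$.
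\item The factor $\log\log\eps^{-1}$ is necessary for $\PD$ with $m=3$ and bounded $N$, even for randomized algorithms that also receive a most violated constraint (Theorem \ref{th:lower}). The hard functions have epigraphs that are projections of spectrahedra.
\end{enumerate}

Projections of polyhedra therefore admit a condition-free bound, and so do LMIs, but projections of LMIs do not. We also obtain a condition-free bound for the oracle of \cite{MKLOT} itself, provided that $T$ is known and $a_t$ is a known polynomial in the unknown data (Theorem \ref{th:index}).

These results cannot be obtained by first identifying $f$. The function $\max(y^2,\,2\tau y-\tau^2+\eta)$ differs from $y^2$ only where $|y-\tau|<\sqrt\eta$, so no bounded number of calls identifies it. Our algorithms learn only the part of $f$ that affects the answer. Like projection and rescaling algorithms, they consist of a basic procedure and a main algorithm. Progress is measured by the dimension of the set of coefficients that are still possible, in place of a volume.

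\subsection{Previous works on oracle complexity}

Cutting plane methods minimize a $1$-Lipschitz convex function over a unit cube with $O(m\log(m/\eps))$ first-order calls \cite{Va,JLSW}. For polyhedra, exact solutions are obtained with a number of calls that depends on the bit length \cite{GLS} or on a geometric condition number $\delta$ \cite{DVZ}. Reconstructing a polytope by probing \cite{DEY} is free of condition numbers, but its cost grows with the number of faces, which may be exponential in $N$. Charisopoulos and Davis \cite{CD} obtain local superlinear convergence for sharp semismooth problems with known optimal value. Their constants depend on the instance, whereas $(ii)$ is global and uniform.

Table \ref{tab:1} compares the bounds. The first three methods also need only polynomial computation between calls. We have no such guarantee, and our results do not imply that SDP is solvable in polynomial time in the real number model.

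\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
 & problem & oracle & \# of calls\\ \hline
\cite{MKLOT} & $\PD$ & separation & $O(m^3\log\eps^{-1})$\\
\cite{Va,JLSW} & convex, accuracy $\eps$ & first-order & $O(m\log(m/\eps))$\\
\cite{DVZ} & polyhedral, exact & separation & $O(m^2\log(m/\delta))$\\ \hline
Theorem \ref{th:exact} & root function of size $N$, exact & value & $N^{O(1)}$\\
Theorem \ref{th:approx} & convex of size $N$, accuracy $\eps$ & value & $N^{O(1)}\log\log\eps^{-1}$
\end{tabular}
\caption{Numbers of oracle calls}\label{tab:1}
\end{table}

Several ideas are borrowed. Halving a list of hypotheses by testing a certificate for the majority hypothesis comes from learning theory \cite{Li,He}. Komargodski, Naor and Yogev \cite{KNY} used halving to show that total search problems with short Boolean descriptions have polynomial query complexity. Theirs is the closest result to ours in spirit. With real coefficients there is no finite list to halve, and $(iii)$ shows that the direct analogue is false. Testing an identity at generic points goes back to Heintz and Schnorr \cite{HS}; see also Sontag \cite{So}. Lemma \ref{lem:sard} is a nonsmooth variant of Yomdin's quantitative Sard theorem \cite{Yo}, related to \cite{BDLS}. The dimension count in Theorem \ref{th:index} adapts an argument of R\'onyai, Babai and Ganapathy \cite{RBG}.

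\subsection{Organization of this paper}

Section \ref{sec:prelim} collects the algebraic tools. Section \ref{sec:BP} gives two basic procedures, and Section \ref{sec:main} proves $(i)$ and $(ii)$. Section \ref{sec:app} contains the applications and the lower bound, and Section \ref{sec:concl} discusses what remains open. Appendix A constructs the test sets used by the second basic procedure.

\section{Preliminary observations}\label{sec:prelim}

Logarithms are to base two. Fix $N$, and collect the coefficients in Definition \ref{def:size} in a vector $\theta\in\R^k$, where $k=O(N^3)$. Let $\Theta$ be the set of $\theta$ for which the supremum is finite for every $y$, and denote the resulting function by $f_\theta$. The oracle evaluates $f=f_{\theta^*}$ for an unknown $\theta^*\in\Theta$.

We write $E$ for a bound of the form $2^{N^c}$, where the absolute constant $c$ may change between occurrences. A set is \emph{tame} if it is defined by a first-order formula with $N^{O(1)}$ variables, $O(1)$ quantifier alternations, and at most $E$ polynomials of degree at most $E$. No bound below depends on the real coefficients of these polynomials. The set $\Theta$ and the relation $f_\theta(y)=z$ are tame. We use the basic properties of semialgebraic dimension and the following facts, for which we refer to \cite[Chapters 5, 7, 11 and 14]{BPR}.

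\begin{enumerate}[(F1)]
\item A tame set has a quantifier-free description by at most $E$ polynomials of degree at most $E$.
\item Given $s$ tame subsets of $\R^k$, the points of $\R^k$ show at most $(sE)^{O(k)}$ patterns of membership in them.
\item Let $W\subseteq\R^2$ be tame. There are at most $E$ \emph{break points} in $\R$ with the following property. Over each complementary interval there are at most $E$ analytic functions $\sigma_1<\sigma_2<\cdots$, each monotone with monotone derivative, such that $W$ is a union of some of their graphs and some of the bands that these delimit.
\end{enumerate}

Fact (F3) is the cylindrical decomposition of the plane, refined at the isolated zeros of $\sigma_i'$ and $\sigma_i''$, which are counted by B\'ezout's theorem. Every set in this paper is obtained by a bounded number of successive uses of (F1), so the constants remain absolute.

The first lemma says that all answers outside a hypersurface lower the dimension of the set of possible coefficients. We put $\dim\emptyset=-1$.

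\begin{lemma}\label{lem:P}
Let $V\subseteq\Theta$ be nonempty and tame. There is a squarefree polynomial $P(y,z)$, of degree at most $E$ and of positive degree in $z$, such that
\[
P(y,z)\ne0\ \Longrightarrow\ \dim\{\,\theta\in V\mid f_\theta(y)=z\,\}<\dim V .
\]
\end{lemma}
\begin{proof}
Let $e=\dim V$, and let $U$ be the set of pairs $(y,z)$ for which the displayed set has dimension $e$. A semialgebraic set has dimension at least $e$ exactly when one of its coordinate projections to $\R^e$ contains a ball. Applying (F1) to each of the $\binom ke$ projections, we describe $U$ without quantifiers by at most $E$ polynomials of degree at most $E$.

For fixed $y$, the numbers $z$ with $(y,z)\in U$ cannot fill an interval, because then $\dim V\ge e+1$. Hence $U$ has empty interior, so the product of the nonzero polynomials in its description vanishes on $U$. Multiply this product by $z$ and take the squarefree part.
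\end{proof}

Given such a $P$, we call $y$ a \emph{witness} if $P(y,f(y))\ne0$. Let $\Delta(y)$ be the resultant of $P$ and $\partial P/\partial z$ with respect to $z$. It is a nonzero polynomial, so
\[
\Omega=\{\,y\in\R^m\mid\Delta(y)\ne0\,\}
\]
is open and dense. For $y\in\Omega$, all roots of $P(y,\cdot)$ are simple. Near a zero $(y,z)$ with $y\in\Omega$, the zero set of $P$ is therefore the graph of an analytic semialgebraic function, which we call a \emph{branch}.

\begin{definition}\label{def:root}
An irreducible $q\in\R[y,z]$ is a \emph{block} if $q(y,\cdot)$ is a nonzero polynomial with a real root for every $y$, and its largest real root $\lambda_q(y)$ is a convex function of $y$. A \emph{root function} is a maximum of finitely many functions $\lambda_q$, where each $q$ is a block.
\end{definition}

The number of blocks and their degrees are not restricted. Polyhedral convex functions and maxima of convex polynomials are clearly root functions. Eigenvalue functions are treated in Section \ref{sec:SDP}. The next lemma turns local information on a root function into a global lower bound.

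\begin{lemma}\label{lem:block}
Let $f$ be a root function and let $q$ be irreducible. If $q(y,f(y))=0$ on a nonempty open set, then $q$ is a block and $\lambda_q\le f$ on $\R^m$.
\end{lemma}
\begin{proof}
The open set is covered by the finitely many closed sets $\{f=\lambda_{q'}\}$, where $q'$ runs over the blocks defining $f$. So for some $q'$, both $q$ and $q'$ vanish on the graph of $f$ over a smaller open set. If they were not proportional, the ideal $(q,q')$ would contain a nonzero polynomial in $y$ alone. That polynomial would vanish on an open set, which is impossible.
\end{proof}

\section{Basic procedures}\label{sec:BP}

A basic procedure receives a polynomial $P$ as in Lemma \ref{lem:P}. It returns either a witness or the answer to our problem.

\subsection{Root functions}

Let $f$ be a root function of size at most $N$, and let $C\subseteq\R^m$ be a given nonempty convex set. We consider three tasks.
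\begin{enumerate}[(a)]
\item For compact $C$, find a minimizer of $f$ over $C$.
\item Find $y\in C$ with $f(y)\le0$, or declare that there is none.
\item Find $y\in C$ with $f(y)<0$, or declare that there is none.
\end{enumerate}

Let $q_1,\ldots,q_r$ be the irreducible factors of $P$. The \emph{pattern} of $\theta$ is
\[
A(\theta)=\{\,i\mid q_i(y,f_\theta(y))=0\mbox{ on some nonempty open set}\,\}.
\]
By (F2), there are at most $E$ patterns. If $i$ belongs to the pattern of a root function, then $q_i$ is a block, and we write $\lambda_i=\lambda_{q_i}$.

\begin{lemma}\label{lem:probe1}
Let $y\in\Omega$. With at most $2m+k+2$ calls, we can either find a witness or establish that exactly one factor $q_j$ vanishes at $(y,f(y))$ and that $j\in A(\theta^*)$.
\end{lemma}
\begin{proof}
Evaluate $f$ at $y$ and at the points $y\pm e_l$, and let $\Lambda=\max|f(y\pm e_l)-f(y)|$. By convexity, $|f(x)-f(y)|\le\Lambda\|x-y\|_1$ whenever $\|x-y\|_1\le1$.

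If $y$ is not a witness, then $f(y)$ is a simple root of $P(y,\cdot)$. It determines one factor $q_j$ and one branch $\sigma$. Using $\Lambda$, choose an open ball $B$ around $y$ so small that $q_j(x,\sigma(x))=0$ on $B$, and that every $x\in B$ is a witness or satisfies $f(x)=\sigma(x)$.

Put $Z_\theta=\{x\in B\mid f_\theta(x)=\sigma(x)\}$. The semialgebraic set
\[
\{\,(\theta,x_0,\ldots,x_k)\mid Z_\theta\mbox{ has empty interior},\ x_0,\ldots,x_k\in Z_\theta\,\}
\]
has dimension at most $k+(k+1)(m-1)<(k+1)m$. Hence some tuple in $B^{k+1}$ lies outside its projection. Evaluate $f$ at the points of this tuple. If none is a witness, they all lie in $Z_{\theta^*}$, which must then have nonempty interior.
\end{proof}

We call these evaluations a \emph{probe} at $y$. In the following procedure, a maximum over the empty set is $-\infty$.
\medskip

\noindent\textbf{Basic Procedure I}\\
\begin{tabular}{ll}
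\textbf{Input:} & $P$, $C$, and one of the tasks (a), (b), (c)\\
\textbf{Output:} & a witness, or the answer to the task\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Let $\calL$ be the set of patterns of root functions of size at most $N$.
\item[] Step 2. Let $I$ be the set of indices that occur in more than half of the patterns in $\calL$. Put $h=\max_{i\in I}\lambda_i$, and let $I_0$ be a minimal subset of $I$ with the same maximum.
\item[] Step 3. In task (a), let $y^*$ minimize $h$ over $C$, and evaluate $f(y^*)$. In tasks (b) and (c), choose $y^*\in C$ with $h(y^*)\le0$ or $h(y^*)<0$, respectively, if there is one. Evaluate $f(y^*)$, and return $y^*$ if it satisfies the required inequality.
\item[] Step 4. If $y^*$ exists and $f(y^*)>h(y^*)$, choose a set $Y\subseteq\Omega$ of $m+1$ points such that $y^*\in\operatorname{conv}Y$ and $h<f(y^*)$ on $Y$. Go to Step 6.
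\item[] Step 5. Otherwise, let $C_i$ be the part of $C$ where $\lambda_i<h(y^*)$, $\lambda_i\le0$ or $\lambda_i<0$, according to the task. Choose $I_1\subseteq I_0$ with $|I_1|\le m+1$ and $\bigcap_{i\in I_1}C_i=\emptyset$. For each $i\in I_1$, choose $y_i\in\Omega$ with $\lambda_i(y_i)=h(y_i)$. Let $Y$ be the set of these points.
\item[] Step 6. Probe every $y\in Y$, and return any witness found. Record the fact $j\in A(\theta^*)$ given by each probe. Also record $i\notin A(\theta^*)$ whenever $i\in I$ and $\lambda_i(y)>f(y)$.
\item[] Step 7. If a recorded fact contradicts the guess $A(\theta^*)=I$, delete from $\calL$ all patterns that violate this fact, and go to Step 2.
\item[] Step 8. Return $y^*$ in task (a). Declare infeasibility in tasks (b) and (c).
\end{itemize}

\begin{lemma}\label{lem:BP1}
Basic Procedure I is correct and makes $N^{O(1)}$ calls.
\end{lemma}
\begin{proof}
The set $Y$ in Step 4 exists because $\Omega$ is dense and $\{h<f(y^*)\}$ is a neighborhood of $y^*$. In Step 5, the set $I_0$ is nonempty and the convex sets $C_i$ $(i\in I_0)$ have no common point, so Helly's theorem gives $I_1$. By the minimality of $I_0$, each $\lambda_i$ with $i\in I_0$ exceeds all the others in $I_0$ on a nonempty open set. This gives $y_i$.

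The recorded facts are true by Lemmas \ref{lem:block} and \ref{lem:probe1}, so $A(\theta^*)$ is never deleted. Each return to Step 2 deletes at least half of $\calL$. There are therefore at most $1+\log E=N^{O(1)}$ rounds, each with at most $m+1$ probes.

Suppose that Step 8 is reached. Let $y\in Y$, and let $j$ be the index given by its probe. Since no fact contradicts the guess, we have $f(y)\ge h(y)$ and $j\in I$. As $f(y)$ is a root of $q_j(y,\cdot)$, we also have $f(y)\le\lambda_j(y)\le h(y)$. Thus $f=h$ on $Y$.

If $Y$ had been chosen in Step 4, convexity would give $f(y^*)\le\max_Yf=\max_Yh<f(y^*)$. So $Y$ was chosen in Step 5. For $i\in I_1$, the factor $q_i$ vanishes at $(y_i,f(y_i))$, and the probe at $y_i$ has therefore established $i\in A(\theta^*)$. Lemma \ref{lem:block} yields $f\ge\max_{i\in I_1}\lambda_i$ everywhere. In task (a), this gives $f\ge h(y^*)\ge f(y^*)$ on $C$. In tasks (b) and (c), it proves infeasibility.
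\end{proof}

\subsection{General convex functions}\label{sec:BP2}

Now let $f$ be convex and $1$-Lipschitz. We want to minimize it over $Q=[-\frac12,\frac12]^m$ to accuracy $\eps\le1/4$. Lemma \ref{lem:block} is no longer available, since $f$ may follow a branch for a while and then drop below it. We use tangent planes of branches in place of blocks.

Put $\mu=\eps/m$ and $F=f+\mu\|\cdot\|^2$. On $Q$ we have $0\le F-f\le\eps/4$ and $\|2\mu y\|\le1/4$. A \emph{jet} at $y\in Q\cap\Omega$ is a triple $(y,z,g)$ such that, for some branch $\sigma$,
\[
z=\sigma(y)+\mu\|y\|^2,\qquad g=\nabla\sigma(y)+2\mu y,\qquad \|g\|\le2 .
\]
There are at most $\deg P$ jets at $y$, and their values $z$ are distinct.

A \emph{labelling} of a finite set $H\subseteq Q\cap\Omega$ selects one jet $(y,z_y,g_y)$ at each $y\in H$. We write
\[
\ell_y(x)=z_y+g_y^T(x-y),\qquad M_H=\max_{y\in H}\ell_y .
\]
The labelling is \emph{consistent} if
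\begin{equation}\label{eq:cons}
z_x\ge\ell_y(x)+\tfrac\mu2\|x-y\|^2\qquad(x,y\in H).
\end{equation}
For compact $S\subseteq Q$, a nonempty finite set $H\subseteq S\cap\Omega$ is an \emph{$\eta$-test set for $S$} if every consistent labelling of $H$ satisfies
\begin{equation}\label{eq:test}
\min_{y\in H}z_y\le\min_SM_H+\eta .
\end{equation}

\begin{lemma}\label{lem:test}
There is an $\eps/2$-test set $H$ for $Q$ with $|H|\le(E\log\eps^{-1})^{2m}$.
\end{lemma}

The proof is in Appendix A. The point is that $|H|$ is polylogarithmic in $\eps^{-1}$, while a grid would be polynomial in $\eps^{-1}$. The cost of our procedure will be proportional to $\log|H|$.

Fix this $H$. Choose $\nu\in(0,\eps/4]$ such that $\nu\le\frac\mu2\|x-y\|^2$ for all distinct $x,y\in H$. A jet $(y,z,g)$ is \emph{valid} for $f$ if
\[
F(y)=z\quad\mbox{and}\quad F(x)\ge z+g^T(x-y)+\mu\|x-y\|^2-\nu\quad(x\in Q).
\]
Validity for $f_\theta$ is defined in the same way, and is a tame condition on $\theta$. In this subsection, the \emph{pattern} of $\theta$ is the set of jets at points of $H$ that are valid for $f_\theta$, and a \emph{probe} is the operation in the next lemma.

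\begin{lemma}\label{lem:probe2}
For $y\in H$, at most $2m+1$ calls give a witness or a jet at $y$ that is valid for $f$. This holds regardless of the size of $f$.
\end{lemma}
\begin{proof}
If $y$ is not a witness, let $\sigma$ be the branch through $(y,f(y))$. Evaluate $f$ at the points $y\pm se_l$ for a small $s>0$ that depends only on $P$, $y$ and $\nu$. Since $f$ is $1$-Lipschitz, each of these points is a witness or satisfies $f=\sigma$.

If there is no witness, each coordinate of a subgradient $\xi$ of $f$ at $y$ lies between the backward and forward difference quotients of $\sigma$. For small $s$, this gives $\|\xi-\nabla\sigma(y)\|\le\nu/\sqrt m$. Then $g=\nabla\sigma(y)+2\mu y$ has norm at most $2$. Validity follows from
\[
F(x)\ge F(y)+(\xi+2\mu y)^T(x-y)+\mu\|x-y\|^2
\]
and $\|x-y\|\le\sqrt m$.
\end{proof}

\noindent\textbf{Basic Procedure II}\\
\begin{tabular}{ll}
\textbf{Input:} & $P$ and $\eps$\\
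\textbf{Output:} & a witness, an $\eps$-minimizer over $Q$, or failure\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Let $\calL$ be the set of patterns of all $\theta\in\Theta$.
\item[] Step 2. If $\calL$ is empty, report failure. Call a jet \emph{popular} if it occurs in more than half of the patterns in $\calL$.
\item[] Step 3. If some $y\in H$ has no popular jet, let $Y=\{y\}$ and go to Step 5.
\item[] Step 4. Otherwise, label $H$ by the popular jets, and let $y^*\in H$ minimize $z_y$. Choose $H'\subseteq H$ with $|H'|\le m+1$ and $\min_QM_{H'}=\min_QM_H$. Let $Y=H'\cup\{y^*\}$.
\item[] Step 5. Probe every $y\in Y$, and return any witness found. If a probe gives a jet that is not popular, delete from $\calL$ all patterns without this jet and go to Step 2. Otherwise return $y^*$.
\end{itemize}

\begin{lemma}\label{lem:BP2}
Basic Procedure II makes $N^{O(1)}\log\log\eps^{-1}$ calls. A returned point $y^*$ satisfies $f(y^*)\le\min_Qf+\eps$. Failure does not occur if $f$ has size at most $N$.
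\end{lemma}
\begin{proof}
By (F2) and Lemma \ref{lem:test}, initially
\[
\log|\calL|=O(k\log(|H|E))=N^{O(1)}\log\log\eps^{-1}.
\]
Every round uses at most $m+2$ probes, and every return to Step 2 deletes at least half of $\calL$. If $f=f_{\theta^*}$, the pattern of $\theta^*$ is never deleted.

In Step 4, the set $H'$ exists by Helly's theorem, applied to the sets $\{x\in Q\mid\ell_y(x)<\min_QM_H\}$. Any two popular jets are valid for a common $f_\theta$. By the choice of $\nu$, the labelling is consistent, so \eqref{eq:test} holds with $\eta=\eps/2$. When $y^*$ is returned, the popular jets on $Y$ are valid for $f$, and hence
\[
f(y^*)\le z_{y^*}\le\min_QM_{H'}+\frac\eps2\le\min_QF+\nu+\frac\eps2\le\min_Qf+\eps .\qedhere
\]
\end{proof}

\section{The main algorithm}\label{sec:main}

The main algorithm remembers only the witnesses.
\medskip

\noindent\textbf{Main Algorithm}\\
\begin{tabular}{ll}
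\textbf{Input:} & $N$, and either a task with its set $C$ or an accuracy $\eps$\\
\textbf{Output:} & the answer to the task, an $\eps$-minimizer, or failure\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Let $V=\Theta$.
\item[] Step 2. If $V$ is empty, report failure. Otherwise take $P$ from Lemma \ref{lem:P}.
\item[] Step 3. Run the appropriate basic procedure. Unless it returns a witness, stop with its output.
\item[] Step 4. For the witness $y$, replace $V$ by $\{\theta\in V\mid f_\theta(y)=f(y)\}$, and go to Step 2.
\end{itemize}

\begin{lemma}\label{lem:main}
The basic procedure is run at most $k+1$ times, each time with a polynomial of degree at most $E$.
\end{lemma}
\begin{proof}
Each witness lowers $\dim V$, which is initially at most $k$. So $V$ is always defined within $\Theta$ by at most $k+1$ equations $f_\theta(y)=z$, in which $y$ and $z$ are real constants. This description does not involve the earlier polynomials $P$. Hence $V$ is tame, with the same constants at every stage.
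\end{proof}

\begin{theorem}\label{th:exact}
Let $f$ be a root function of size at most $N$, where $N$ is given. For any given nonempty convex set $C$, the main algorithm uses $N^{O(1)}$ calls to find a point of $C$ with $f(y)\le0$ or to declare correctly that there is none. The same holds for $f(y)<0$. If $C$ is compact, $N^{O(1)}$ calls give an exact minimizer of $f$ over $C$.
\end{theorem}
\begin{proof}
The set $V$ always contains $\theta^*$. Apply Lemmas \ref{lem:BP1} and \ref{lem:main}.
\end{proof}

\begin{theorem}\label{th:approx}
Let $f$ be a $1$-Lipschitz convex function of size at most $N$, and let $0<\eps\le1/4$. An algorithm that is given only $m$ and $\eps$ finds $y\in Q$ with $f(y)\le\min_Qf+\eps$ in $N^{O(1)}\log\log\eps^{-1}$ calls.
\end{theorem}
\begin{proof}
Run the main algorithm with the guess $N'=\max(m,2)$, and double $N'$ after each failure. By Lemmas \ref{lem:BP2} and \ref{lem:main}, a run costs $(N')^{O(1)}\log\log\eps^{-1}$ calls, and any point it returns is an $\eps$-minimizer. There is no failure once $N'\ge N$.
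\end{proof}

\section{Applications to SDP, SOCP, LP and semi-infinite systems}\label{sec:app}

\subsection{SDP and SOCP}\label{sec:SDP}

Let $A(y)=A_0+\sum_{i=1}^my_iA_i$, where the $A_i$ are unknown real symmetric matrices of known order $n$.

\begin{corollary}\label{cor:sdp}
With $(m+n)^{O(1)}$ evaluations of $\lambda_{\min}(A(y))$, we can solve or refute each of the systems $A(y)\succ O$ and $A(y)\succeq O$. The same number suffices to maximize $\lambda_{\min}(A(y))$ exactly over a given nonempty compact convex set.
\end{corollary}
\begin{proof}
The function $f(y)=-\lambda_{\min}(A(y))$ is the supremum of $z$ subject to $\|v\|^2=1$, $X=vv^T$ and $z\le-A(y)\bullet X$. So it has size $O(m+n^2)$.

Consider the form $\det(zI+y_0A_0+\sum_iy_iA_i)$. Up to a scalar, each of its irreducible factors is monic in $z$ and has only real roots in $z$; that is, the factor is hyperbolic. The largest root of a hyperbolic form is convex by G\aa rding's theorem \cite{Ga}. Setting $y_0=1$ turns these factors into blocks, and $f$ is the maximum of their largest roots. Theorem \ref{th:exact} applies.
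\end{proof}

No constraint qualification is used. The corollary covers SOCP, since the margin $x_0-\|\tilde x\|$ of a second-order cone constraint is the smallest eigenvalue of its arrow matrix.

Largest eigenvalue functions are closed under maxima and sums, by means of $A\oplus B$ and $A\otimes I+I\otimes B$. Under both operations, sizes add up to a constant. Hence Theorem \ref{th:exact} also gives polynomial bounds for nested sums and maxima of Euclidean norms and largest eigenvalues, although the resulting matrices may have exponential order.

\subsection{Extended linear programs}

\begin{corollary}
Let $A\in\R^{p\times m}$, $B\in\R^{p\times n}$ and $b\in\R^p$ be unknown, with known dimensions. With $(m+n+p)^{O(1)}$ evaluations of
\[
f(y)=\min\{\,s\ge0\mid Ay+Bx+s\mathbf 1\ge b\mbox{ for some }x\,\},
\]
we can find a point of $\{y\mid Ay+Bx\ge b\mbox{ for some }x\}$ or declare this set empty.
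\end{corollary}
\begin{proof}
By duality, $f(y)=\max\{u^T(b-Ay)\mid u\ge0,\ B^Tu=0,\ \mathbf 1^Tu\le1\}$. This function is polyhedral and has size $O(m+n+p)$. Apply Theorem \ref{th:exact} to $f(y)\le0$.
\end{proof}

The projected polyhedron may have exponentially many facets. Theorem \ref{th:exact} applies equally to Lagrangian dual functions of $0/1$ linear programs with real data, because $u_i\in\{0,1\}$ is a quadratic condition.

\subsection{Semialgebraic semi-infinite systems}

Suppose that $\{a_t/\|a_t\|\mid t\in T\}$ is a coordinate projection of a set defined by $N-1$ quadratic inequalities in $N$ variables. Then \eqref{eq:viol} has size at most $N$. The set of constraints need not be closed.

\begin{corollary}\label{cor:lsip}
If \eqref{eq:viol} has size at most $N$ and $0<\eps\le1/4$, then $N^{O(1)}\log\log\eps^{-1}$ evaluations of it solve $\PD$ or show that $d^*\le\eps$.
\end{corollary}
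\begin{proof}
Let $Y=(y_1,\ldots,y_m)$ be as in the definition of $d^*$. Its squared singular values sum to at most $m$, so the product of the $m-1$ largest singular values is at most $\sqrt e<2$. The smallest is therefore at least $|\det Y|/2$. The point $y=\frac1{2m}\sum_iy_i\in Q$ satisfies
\[
a_t^Ty=\frac{\|Y^Ta_t\|_1}{2m}\ge\frac{|\det Y|}{4m}\|a_t\| .
\]
Thus $\min_Qf\le-d^*/(4m)$. Apply Theorem \ref{th:approx} with accuracy $\eps/(4m)$. If the returned point has a negative value, it solves $\PD$. Otherwise $d^*\le\eps$.
\end{proof}

The dependence on $\eps$ in Corollary \ref{cor:lsip}, and hence in Theorem \ref{th:approx}, is optimal.

\begin{theorem}\label{th:lower}
There is a constant $N_0$ such that, for all small $\eps$, there is a family of systems $\PD$ with the following properties. Each has $m=3$, $d^*>\eps$, and a violation function of size at most $N_0$. Every randomized algorithm that solves each of them with probability at least $1/2$ needs $\Omega(\log\log\eps^{-1})$ calls in the worst case. This holds even if the oracle also returns a most violated constraint and its index.
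\end{theorem}
\begin{proof}
Let $p$ be the largest integer for which $\delta=8^{-p-1}$ satisfies $\delta^3>\eps$. Then $p=\Theta(\log\eps^{-1})$. For $w\in\R^2$, define the unit vector
\[
a(w)=\frac{(2w,\ 1-\|w\|^2)}{1+\|w\|^2}.
\]
For $\tau\in\{8^{-2},\ldots,8^{-p}\}$, the system consists of $e_3$, the unit vector in the direction $(\delta^2,0,-1)$, and the two arcs
\[
a(s^2,-s)\quad(2\tau\le s\le\tfrac14),\qquad a(-\delta s,s^2)\quad(\delta/\tau\le s\le\tfrac14).
\]
A constraint on an arc is indexed by the arc and $s$. The sizes of the violation functions are bounded by a constant.

A solution has $0<y_3<\delta^2y_1$, so we may scale it to $y_1=1$. The left endpoints of the arcs then give
\[
\tau/2<\tau-\tau^2/2<y_2<2\tau+\delta^2/(4\tau)<3\tau .
\]
Hence the $p-1$ systems have disjoint solution sets. The vectors $(1,\tau,0)$, $(1,2\tau,0)$ and $(1,\tau,\delta^2)$ satisfy all constraints weakly and have norm at most $2$. So $d^*\ge\tau\delta^2/8\ge\delta^3>\eps$.

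Fix a query $y$. We count its possible answers as $\tau$ varies, letting the oracle return $e_3$ whenever that constraint is most violated. On an arc $a(w(s))$, the violation exceeds that of $e_3$ by
\[
\psi(s)=(e_3-a(w(s)))^Ty=\frac{s\,c(s)}{1+\|w(s)\|^2},
\]
where $c$ is a polynomial of degree at most three that does not depend on $\tau$. A returned $s$ satisfies $\psi(s)>0$. It is the right endpoint, one of at most seven zeros of $\psi'$, or the left endpoint with $\psi'(s)\le0$.

In the last case, let $\zeta$ run over the complex roots of $c$. Since $s\le1/4$,
\[
0\ge\frac{s\psi'(s)}{\psi(s)}\ge1-(2s^2+4s^4)+\sum_\zeta\operatorname{Re}\frac1{1-\zeta/s}\ge\frac12+\sum_\zeta\operatorname{Re}\frac1{1-\zeta/s}.
\]
Some term of the sum is at most $-1/6$, which forces $s<|\zeta|\le7s$. The left endpoints for different $\tau$ differ by a factor of at least $8$, so at most three of them can be returned.

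Every query thus has at most $2+2(1+7+3)=24$ answers. A deterministic algorithm with $q$ calls has at most $24^q$ outputs, and so solves at most $24^q$ of the systems. Averaging over $\tau$ and over the random choices gives $24^q\ge(p-1)/2$.
\end{proof}

For these systems, $f(y)\le z$ means that two linear inequalities hold and that two quartics in $s$, with coefficients linear in $(y,z)$, are nonnegative on intervals. Such conditions are projections of LMIs of bounded order \cite{Ne}. Theorem \ref{th:exact} therefore does not extend to all semidefinite representable functions.

\subsection{Oracles that return an index}

The oracle of \cite{MKLOT} either accepts $y$ or returns some pair $(t,a_t)$ with $a_t^Ty\le0$. When the parametrization of the constraints is known, it also admits a condition-free bound. Neither a topology on $T$ nor full-dimensionality is needed.

\begin{theorem}\label{th:index}
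Let $T$ be any known set. Suppose that $a_t=a(\theta^*,t)$, where $\theta^*\in\R^k$ is unknown and each $a(\cdot,t)$ is a known polynomial map of degree at most $d$, with $k,d\ge1$. Then $O(mk\log(2d))$ calls of this oracle solve $\PD$ or show that it is infeasible.
\end{theorem}
\begin{proof}
Let $V$ be the set of $\theta$ that agree with the answers so far and whose system is feasible. We declare infeasibility when $V$ becomes empty. Let $\Phi_j(V)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $2dj$. It is monotone, subadditive under unions, and unchanged by Zariski closure. Choose $j_0=O(k\log(2d))$ with $\binom{k+2dj_0}{k}<2^{j_0}$, and start with $j=j_0$.

We maintain $\Phi_j(V)<2^j$, so that $j\ge1$ while $V\ne\emptyset$. If $\Phi_{j-1}(V)\le\Phi_j(V)/2$, decrease $j$ by one. Otherwise put $V^{t,a}=\{\theta\in V\mid a(\theta,t)\ne a\}$, and call $(t,a)$ popular if
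\[
\Phi_{j-1}(V^{t,a})<\Phi_{j-1}(V)/(m+1).
\]
The Zariski closure $Z$ of $V^{t,a}$ is a union of irreducible components of the closure of $V$. So the popular pairs give only finitely many sets $Z$. For each of them, let $K_Z$ be the convex set of $y$ such that $a^Ty>0$ for all popular pairs with closure $Z$.

By subadditivity, any $m+1$ or fewer of these sets $Z$ miss some $\theta\in V$. A solution of the system of $\theta$ lies in all the corresponding sets $K_Z$. By Helly's theorem for finite families, some nonzero $y$ satisfies all popular constraints. Query it.

If $y$ is rejected, the answer $(t,a)$ is not popular. The multiples of $\|a(\theta,t)-a\|^2$ by polynomials of degree at most $2d(j-1)$ vanish on the new $V$. On the old $V$, they span a space of dimension $\Phi_{j-1}(V^{t,a})\ge\Phi_j(V)/(2m+2)$. Each rejection thus multiplies $\Phi_j(V)$ by at most $1-1/(2m+2)$, and there are $O(mj_0)$ calls.
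\end{proof}

\section{Concluding remarks}\label{sec:concl}

For convex functions with short semialgebraic descriptions, the worst-case dependence of the number of evaluations on the accuracy is $\log\log\eps^{-1}$, and it is attained with a factor polynomial in the size. For LMIs and extended linear programs, the dependence disappears. In particular, a superpolynomial lower bound for exact SDP cannot come from counting eigenvalue evaluations.

Two limitations remain. Our algorithms handle polynomials of exponential degree and lists of exponential length, and we do not know whether the same numbers of calls can be achieved with efficient computation. They also use exact function values, as the real number model permits. It would be useful to know how much precision Theorem \ref{th:approx} requires.

\section*{Appendix A: Proof of Lemma \ref{lem:test}}

We keep the notation of Section \ref{sec:BP2}. With $\tilde P(y,z)=P(y,z-\mu\|y\|^2)$, the jets are the solutions of
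\begin{equation}\label{eq:jet}
y\in Q,\quad\Delta(y)\ne0,\quad\tilde P=0,\quad(\partial_z\tilde P)\,g+\nabla_y\tilde P=0,\quad\|g\|\le2 .
\end{equation}
They form a tame set, on which $\partial_z\tilde P\ne0$.

A \emph{$d$-slice} $S$ is obtained from $Q$ by fixing the first $m-d$ coordinates. The other coordinates are \emph{free}. For $0<\rho\le1$, a number $z$ is \emph{$\rho$-critical for $S$} if there are $y\in S$, jets $(y^j,z^j,g^j)$ and convex weights $\alpha_j$ $(j=0,\ldots,m)$ with the following properties:
\begin{itemize}
\item $\|y^j-y\|_\infty\le\rho$ and $|z^j-z|\le\rho$ for every $j$;
\item for $\bar g=\sum_j\alpha_jg^j$ and each free coordinate $l$, we have $|\bar g_l|\le\rho$ or $|y_l|\ge\frac12-\rho$.
\end{itemize}

We show that critical values are rare, that test sets produce critical values, and that a convex function of one variable with rare values is easy to minimize.

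\begin{lemma}\label{lem:sard}
The $\rho$-critical values for a slice have Lebesgue measure at most $E\rho$.
\end{lemma}
\begin{proof}
By monotone convergence, it suffices to prove this with $|\Delta(y)|\ge\kappa$ in place of $\Delta(y)\ne0$ in \eqref{eq:jet}, uniformly in $\kappa>0$. For each critical $z$, the tuples in the definition then form a compact set. Select the lexicographically smallest one. As functions of $z$, the quantities $y_l$, $y^j_l-y_l$ and $z^j-z$ have tame graphs. By (F3), the critical values consist of finitely many points and at most $E$ intervals on which all these functions are analytic and monotone.

On such an interval, differentiating $\tilde P(y^j,z^j)=0$ gives $\dot z^j=(g^j)^T\dot y^j$. Hence
\[
1=(1-\dot z^j)+(g^j)^T(\dot y^j-\dot y)+(g^j)^T\dot y .
\]
Averaging with the weights $\alpha_j$, we obtain
\[
1\le\sum_j|\dot z^j-1|+2\sum_{j,l}|\dot y^j_l-\dot y_l|+\sum_{l\ \mathrm{free}}|\bar g_l|\,|\dot y_l| .
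\]
Integrate over the interval. By monotonicity, each term of the first two sums has integral at most $2\rho$. In the last sum, $|\bar g_l|\le2$ always, and $|\bar g_l|\le\rho$ unless $y_l$ lies in a set of measure at most $2\rho$. So each term has integral at most $5\rho$. The interval therefore has length at most $(4m^2+11m+2)\rho$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $H$ be an $\eta$-test set for a slice $S$, where $\eta\le\mu\rho^3/256$. For a consistent labelling of $H$, put $\zeta=\min_{y\in H}z_y$. Then every $z\in[\zeta-\eta,\zeta]$ is $\rho$-critical for $S$.
\end{lemma}
\begin{proof}
Let $y\in H$ have $z_y=\zeta$. By \eqref{eq:test} and the minimax theorem, there are convex weights $\alpha_x$ $(x\in H)$ such that $\sum_x\alpha_x\ell_x\ge\zeta-\eta$ on $S$. Put $\bar g=\sum_x\alpha_xg_x$. Together with \eqref{eq:cons}, this gives
\[
\sum_x\alpha_x\frac\mu2\|x-y\|^2\le\eta,\qquad \bar g^T(y'-y)\ge-\eta\quad(y'\in S).
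\]
By the second inequality, $|\bar g_l|\le\eta/\rho\le\rho/2$ for every free $l$ with $|y_l|<\frac12-\rho$. By the first, the points with $\|x-y\|>\rho/4$ have total weight at most $32\eta/(\mu\rho^2)\le\rho/8$. Discarding them and renormalizing the weights changes $\bar g$ by at most $\rho/2$.

Each remaining point satisfies $0\le z_x-\zeta\le g_x^T(x-y)\le\rho/2$, and hence $|z_x-z|\le\rho$. Carath\'eodory's theorem reduces the number of jets to $m+1$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $W\subseteq\R^2$ be tame, and let $D\le E$ bound the numbers of break points and functions in (F3). Let $0<\gamma\le1$, and suppose that every vertical section of $W$ has measure at most $w=\gamma/(4(D+1))$. Then there is a nonempty set $\Gamma\subseteq[-\frac12,\frac12]$, avoiding any prescribed finite set, with $|\Gamma|\le E\log^2(4/\gamma)$ and the following property. Every $2$-Lipschitz convex function $\varphi$ on $[-\frac12,\frac12]$ with $(s,\varphi(s))\in W$ for all $s\in\Gamma$ satisfies $\min_\Gamma\varphi\le\min\varphi+\gamma$.
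\end{lemma}
\begin{proof}
Away from the break points, each point of $W$ is within vertical distance $w$ of one of the functions $\sigma$ in (F3). Let $B\subseteq[-\frac12,\frac12]$ consist of the endpoints, the break points, and the points where a nonconstant $|\sigma'|$ equals a power of two in $[\gamma/4,4]$. Then $|B|\le E\log(4/\gamma)$. By the mean value theorem, on an interval in $[-\frac12,\frac12]$ that misses $B$,
\begin{equation}\label{eq:slope}
\sigma\mbox{ has a chord of slope }\alpha\in[\gamma/2,3]\ \Longrightarrow\ \sigma'\ge\alpha/2\mbox{ throughout}.
\end{equation}
The symmetric statement holds for negative slopes.

For each $b\in B$ and each power of two $r\in[\gamma/8,1]$, take an arithmetic progression with step $r/(16(D+1))$ that avoids the prescribed set. Put its points in $[b-3r,b+3r]\cap[-\frac12,\frac12]$ into $\Gamma$. The bound on $|\Gamma|$ follows.

Let $\varphi$ attain its minimum $\varphi^*$ at $s^*$, and suppose that $\varphi>\varphi^*+\gamma$ on $\Gamma$. Every $b\in B$ is within $\gamma/4$ of $\Gamma$, so the Lipschitz bound gives $\operatorname{dist}(s^*,B)>\gamma/4$. Choose a power of two $r$ with $r\le\operatorname{dist}(s^*,B)<2r$. The interval $(s^*-r,s^*+r)$ misses $B$, and $(s^*,s^*+r/16]$ contains $D+1$ points of $\Gamma$ from a progression at scale $r$. At two of them, say $s_1<s_2$, the function $\varphi$ is within $w$ of the same $\sigma$.

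Let $\beta$ and $\alpha$ be the slopes of the chords of $\varphi$ and $\sigma$ over $[s_1,s_2]$. By convexity,
\[
\gamma<\varphi(s_1)-\varphi^*\le\beta r/16 .
\]
Therefore $|\alpha-\beta|\le32(D+1)w/r=8\gamma/r\le\beta/2$. Since $\gamma\le\beta\le2$, implication \eqref{eq:slope} gives $\sigma'\ge\beta/4$ on $(s^*-r,s^*+r)$. Also $\varphi^*<\sigma(s_1)\le\varphi^*+\beta r/8$. It follows that
\[
\sigma(s^*-r/2)<\varphi^*<\sigma(s^*+r/2).
\]
The same argument to the left of $s^*$ gives a function $\tilde\sigma$ from (F3) that satisfies the opposite inequalities. Then $\sigma-\tilde\sigma$ changes sign on an interval without break points, contradicting (F3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
For a $d$-slice $S$ with $d\ge1$, let $S_s$ be the $(d-1)$-slice in which the first free coordinate equals $s$. The set
\[
W(S,\rho)=\{\,(s,z)\mid|s|\le\tfrac12,\ z\mbox{ is $\rho$-critical for }S_s\,\}
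\]
is tame. Its defining formula comes directly from \eqref{eq:jet}, with $S$ and $\rho$ entering only as coefficients, so its complexity does not accumulate with $d$. Let $D$ be a common bound in (F3) for all these sets, and let $E_1\ge1$ be the constant in Lemma \ref{lem:sard}. Define
\[
\eta_m=\frac\eps2,\qquad\rho_d=\frac{\eta_d}{8(D+1)E_1},\qquad\eta_{d-1}=\frac{\mu\rho_d^3}{256}.
\]
Since $3^m\le E$, we have $\log(8/\eta_d)\le E\log\eps^{-1}$ for every $d$.

Call a slice \emph{generic} if $\Delta$ does not vanish identically on it. We show by induction that every generic $d$-slice has an $\eta_d$-test set with at most $(E\log\eps^{-1})^{2d}$ points. A generic $0$-slice is a point of $\Omega$, and is its own test set.

Let $S$ be a generic $d$-slice with $d\ge1$. All but finitely many $S_s$ are generic. By Lemma \ref{lem:sard}, we may apply Lemma \ref{lem:line} to $W(S,\rho_d)$ with $\gamma=\eta_d/2$. This gives a set $\Gamma$ of at most $(E\log\eps^{-1})^2$ values $s$, each with $S_s$ generic. For $s\in\Gamma$, let $H_s$ be the $\eta_{d-1}$-test set for $S_s$ given by induction. Put $H=\bigcup_{s\in\Gamma}H_s$.

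Take a consistent labelling of $H$, and define $\varphi(s)=\min_{S_s}M_H$. This function is convex and $2$-Lipschitz. For $s\in\Gamma$, put $\zeta_s=\min_{y\in H_s}z_y$. Consistency gives $M_H(y)=z_y$ on $H$, so
\[
\zeta_s-\eta_{d-1}\le\min_{S_s}M_{H_s}\le\varphi(s)\le\zeta_s .
\]
By Lemma \ref{lem:crit}, $(s,\varphi(s))\in W(S,\rho_d)$ for every $s\in\Gamma$. Lemma \ref{lem:line} now yields
\[
\min_{y\in H}z_y\le\min_\Gamma\varphi+\eta_{d-1}\le\min_SM_H+\frac{\eta_d}2+\eta_{d-1}\le\min_SM_H+\eta_d .
\]
This completes the induction. The lemma is the case $S=Q$.
\end{proof}

\end{document}
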